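# A universal class of Poisson INARMA models and the undecidability of its autocorrelation range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer-valued ARMA (INARMA) models are meant to carry ARMA autocorrelations over to counts, but each known model reaches only some of them. We determine how far this programme can be taken. We extend the Poisson INARMA model of Bracher and Sobolová to networks of latent pools and show that the extension is universal: it generates every summable autocorrelation function that is compatible with Poisson marginals of arbitrary mean. The attainable ARMA(1,1) and AR(2) functions are found explicitly. Our main result is that no such description exists for general orders. It is undecidable whether a given ARMA autocorrelation function is attainable, even for one fixed autoregressive polynomial. The same holds for the class of all infinitely divisible count series, which contains the compound Poisson INAR and INGARCH processes.

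## 1 Introduction

Every nonnegative definite sequence is the autocovariance function of a Gaussian time series. No comparable criterion is available for counts, and the search for flexible autocorrelation functions (ACFs) has driven much of the literature [7, 15]. It has led to thinning-based models [1, 8, 17], trawl processes [2], latent Gaussian models [14] and rounding constructions [24], among others.

Bracher and Sobolová [5] united compound Poisson (CP) INAR and INGARCH models in a single GINARMA class. They observed that the ACF of their INARMA(1,1) model always decays more slowly than that of an INAR(1) model, while earlier proposals decay faster, and they asked for a model covering both cases. Behind this lies a general question: which ARMA models have a thinning-based counterpart at all? We give three answers.

- We extend the model of [5] to a class that is universal for Poisson ACFs (Theorem 1), and determine when finitely many latent pools suffice (Theorem 2).
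- We find all attainable ARMA(1,1) and AR(2) functions. A three-parameter model covers the whole ARMA(1,1) range, which solves the problem posed in [5] (Proposition 1).
- As our main result, we prove that no algorithm decides attainability for general ARMA models. This holds for Poisson marginals and for every wider notion up to arbitrary infinitely divisible count series (Theorem 3).

Realizability of correlations is an old problem for binary processes [18], point processes [16] and extremes [10]. Known characterizations use infinite families of inequalities. For finitely many variables the problem is decidable, though NP-hard [13, 21]. Undecidability is known for extending local marginal distributions to stationary fields on $\mathbb Z^D$ with $D\ge2$, where tilings can be encoded [22]. That problem is decidable for $D=1$. To our knowledge, Theorem 3 is the first undecidability result for the correlations of a univariate time series.

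Section 2 fixes notation. Section 3 introduces the model class and describes its range. Section 4 presents the undecidability theorem, and Section 5 discusses its scope. All proofs are in the Supplement.

## 2 Preliminaries

### 2.1 The Poisson INARMA(1,1) model

Write $\circ$ for binomial thinning. The Poisson INARMA(1,1) model of [5] is
$$
X_t=(1-\beta)\circ E_t+\varepsilon_t,\qquad E_t=\beta\circ E_{t-1}+\kappa\circ X_{t-1}. \tag{1}
$$
The imports $\varepsilon_t$ are i.i.d. $\mathrm{Pois}(\tau)$, and the two thinnings of the exposed pool $E_t$ add up to $E_t$. The marginals are Poisson, and
$$
\rho(d)=\rho(1)\,\xi^{d-1}\quad(d\ge1),\qquad \rho(1)=(1-\beta)\kappa,\qquad \xi=\beta+(1-\beta)\kappa .
$$
Thus $\rho(1)\le\xi$. The ACF does not involve $\tau$, so it is available at every mean.

### 2.2 Attainable autocorrelation functions

All series are strictly stationary, indexed by $\mathbb Z$, and have finite positive variance unless stated otherwise. An ACF is an *ARMA ACF with autoregressive polynomial* $\phi$ if $\phi$ has no zeros in the closed unit disc and $\phi(z)\sum_{d\ge0}\rho(d)z^d$ is a polynomial. As input to an algorithm, it is specified by these two polynomials, with rational coefficients.

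**Definition 1.** Let $\rho$ be an absolutely summable ACF.

1. We write $\rho\in\mathcal P$ if, for every $\lambda>0$, some series with $\mathrm{Pois}(\lambda)$ marginals has ACF $\rho$.
2. We write $\rho\in\mathcal C$ if there are nonnegative series, with means $\mu_k$ and variances $\sigma_k^2$, whose ACFs converge pointwise to $\rho$ while $\mu_k/\sigma_k\to0$.

Clearly $\mathcal P\subset\mathcal C$. Neither definition restricts the mechanism that generates the series.

**Remark 1.** The class $\mathcal C$ contains every summable ACF of an infinitely divisible count series. Indeed, the $k$-th convolution root of such a series is stationary and nonnegative, has the same ACF, and has $\mu/\sigma$ smaller by a factor $\sqrt k$. Every stationary GINARMA process with CP imports is infinitely divisible, being a Poisson superposition of independent outbreaks. This covers the CP-INAR and CP-INGARCH models of [5].

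For $y\in\ell^1(\mathbb Z)$ put
$$
c_y(d)=\sum_t y(t)\,y(t+d).
$$
This sequence does not change when $y$ is shifted or reflected. For a finite set $A$ we write $c_A$ for $c_{\mathbf 1_A}$, so $c_A(d)=|A\cap(A+d)|$. A *shape* is a finite set $A\subset\mathbb N_0$ containing $0$.

## 3 A universal INARMA model

### 3.1 Model definition

**Definition 2.** An *INARMA network* has a countable set of pools, a subset $\mathcal O$ of counted pools, a substochastic matrix $P$, and import rates $\tau_j\ge0$ with $\tau=\sum_j\tau_j<\infty$. It is given by
$$
E_{t,j}=\sum_i P_{ij}\circ E_{t-1,i}+\varepsilon_{t,j},\qquad X_t=\sum_{j\in\mathcal O}E_{t,j}. \tag{2}
$$
The $\varepsilon_{t,j}\sim\mathrm{Pois}(\tau_j)$ are independent. Thinnings of the same $E_{t-1,i}$ are jointly multinomial, and all others are independent. We assume that the Markov chain with matrix $P$ is killed almost surely, and that
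$$
\lambda=\sum_{l\ge0}\sum_i\sum_{j\in\mathcal O}\tau_i(P^l)_{ij}\in(0,\infty).
$$
The network is *finite* if it has finitely many pools.

Model (1) is a network with the two pools $\beta\circ E_t$ and $X_t$. Adding waiting pools gives the Poisson INARMA($p,q$) model of [5].

### 3.2 Interpretation via chains of infection

Each import starts a chain of infection, which moves through the pools independently of all other chains until it dies out. In a counted pool it produces a recorded case. Counting the chains started at all times in $\mathbb Z$ gives the stationary version of (2), which we always use. Let $\mathbf A$ be the random set of ages at which a typical chain is counted.

**Lemma 1.** *A network has $\mathrm{Pois}(\lambda)$ marginals and autocovariance function $\tau\,\mathbb E\,c_{\mathbf A}(d)$. Its ACF is also attained by an infinitely divisible series with any prescribed nondegenerate CP marginal of finite variance.*

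### 3.3 Range of autocorrelation functions

**Theorem 1.** *For an absolutely summable ACF $\rho$, the following are equivalent.*

1. *$\rho\in\mathcal P$.*
2. *$\rho$ is attained with Poisson marginals for some sequence of means tending to zero.*
3. *$\rho=\sum_A w_Ac_A$ for weights $w_A\ge0$ on the shapes.*
4. *$\rho$ is the ACF of an INARMA network.*
5. *$\rho$ is a pointwise limit of ACFs of finite INARMA networks.*

So any Poisson model that reaches a summable ACF beyond the range of thinning must keep its mean away from zero. Finite-dimensional analogues of statement 3 are known for infinitely divisible Poisson vectors [9] and for tail correlations [10].

### 3.4 Networks with finitely many pools

Suppose each case of a Poisson series is reported with probability $\pi$. The ACF then becomes $\rho_\pi$, with $\rho_\pi(d)=\pi\rho(d)$ for $d\ne0$.

Call $\rho$ *positively realizable* if $\rho(d)=u^\top K^{d-1}v$ for all $d\ge1$, for a finite matrix $K$ and vectors $u,v$ with nonnegative entries. Soittola's theorem [4, 23] describes this property. A nonnegative sequence with rational generating function has it if and only if, for some $k$, the generating function of each subsequence $(\rho(kd+j))_{d\ge0}$, $0\le j<k$, is a polynomial or has just one pole of smallest modulus.

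**Theorem 2.** *Let $\rho$ be an absolutely summable ACF. Then $\rho_\pi$ is the ACF of a finite network for every $\pi\in(0,1)$ if and only if $\rho$ belongs to $\mathcal P$ and is positively realizable.*

In particular, the theorem applies to every ARMA ACF in $\mathcal P$ whose generating function has just one pole of smallest modulus. The value $\pi=1$ cannot be included; see Proposition 2.

### 3.5 The ARMA(1,1), AR(2) and MA($q$) cases

**Proposition 1.**

*(a) An ACF $\rho(d)=\rho(1)\xi^{d-1}$, $d\ge1$, with $\rho(1)\neq0$ and $|\xi|<1$, belongs to $\mathcal P$ if and only if*
$$
\xi\ge0,\qquad 0<\rho(1)\le\frac1{2-\xi}.
$$
*It is then attained with Poisson marginals by*
$$
X_t=\pi\circ(E_{t-1}+\varepsilon_t),\qquad E_t=\xi\circ E_{t-1}+\varepsilon_t,\qquad \pi=(2-\xi)\rho(1), \tag{3}
$$
*with independent thinnings and i.i.d. Poisson imports.*

*(b) The ACF of a causal AR(2) model with coefficients $\phi_1,\phi_2$ belongs to $\mathcal P$ if and only if*
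$$
\phi_1\ge0,\qquad \phi_1+|\phi_2|\le1,\qquad \phi_1^2+4\phi_2\ge0 .
$$

Model (3) is an underreported version of an extreme case of McKenzie's model [17]. It has as many parameters as (1) and covers both $\rho(1)<\xi$ and $\rho(1)>\xi$. No Poisson model with a free mean covers more. Part (b) shows that thinning can produce negative autoregressive coefficients, such as $(\phi_1,\phi_2)=(0.8,-0.15)$.

For an MA($q$) function, only shapes $A\subset\{0,\dots,q\}$ can occur in Theorem 1. Membership in $\mathcal P$ is then decided by a finite linear program.

## 4 Undecidability for general orders

### 4.1 Main result

Section 3.5 suggests looking for explicit conditions for each order $(p,q)$. This cannot succeed.

**Theorem 3.** *There are a polynomial $\phi$, an undecidable set $U\subset\mathbb N_0$, and an algorithm that maps each $x\in\mathbb N_0$ to a nonnegative ARMA ACF $\rho_x$ with autoregressive polynomial $\phi$, such that*
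$$
x\notin U\ \Longrightarrow\ \rho_x\in\mathcal P,\qquad\qquad x\in U\ \Longrightarrow\ \rho_x\notin\mathcal C .
$$
*Hence, for every class $\mathcal D$ with $\mathcal P\subset\mathcal D\subset\mathcal C$, it is undecidable whether a given ARMA ACF belongs to $\mathcal D$.*

**Corollary 1.** *Each of the following questions about a given ARMA ACF is undecidable.*

1. *Is it attained with Poisson marginals of every mean?*
2. *Is it the ACF of an INARMA network?*
3. *Is it a pointwise limit of ACFs of finite INARMA networks?*
4. *Is it the ACF of an infinitely divisible series with marginal $F$? Here $F$ is any fixed nondegenerate CP distribution of finite variance, such as a Poisson, Hermite or negative binomial law.*
5. *Is it the ACF of any infinitely divisible count series?*
6. *Is it the tail correlation function $\lim_{v\to\infty}\Pr(X_d>v\mid X_0>v)$ of a stationary series with unbounded upper tail and possibly infinite variance?*

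The last question is the stationary version of the realization problem studied in [10].

**Remark 2.** Every $\rho_x$ is nonnegative and nonnegative definite. The obstruction therefore does not come from the well-known difficulty of testing a linear recurrence for nonnegativity [20].

The construction also shows that an ARMA correlation structure can require infinitely many latent pools.

**Proposition 2.** *For $x\notin U$, the function $\rho_x$ belongs to $\mathcal P$ and is positively realizable, but it is not the ACF of a finite network.*

### 4.2 Idea of the construction

An ACF records the time gaps between pairs of cases in the same outbreak. Suppose for the moment that cases have types. By prescribing the gap distributions, we can force every outbreak to consist of three events at times $0$, $bm$ and $am$, where $(a,b)$ comes from a finite list. We read such an outbreak as a step $am\mapsto bm$ of a machine whose registers are stored in prime exponents, a coding due to Minsky [19] and Conway [6].

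The ACF has to be written down without knowing how the computation runs. We therefore store the computation in the correlation of two random signs, each of which is uniform on its own. Consecutive steps contribute with opposite signs at the same lag and cancel, so that only geometric sequences remain visible. Finally, the types are encoded in residues of the time index.

## 5 Discussion

For Poisson models with a free mean, thinning imposes no restriction on summable ACFs. Small orders have explicit descriptions, and (3) exhausts the ARMA(1,1) case. For general orders, no checkable criterion on the ARMA coefficients can be both necessary and sufficient. Allowing overdispersion through CP imports, branching or compounding does not change this.

The hard instances have very large orders, and they rely on constraints that hold exactly. Theorem 3 thus limits general theory, and does not impede fitting a low-order model.

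Three questions remain open. We do not know the smallest autoregressive order at which undecidability appears. We do not know whether exact realization by a finite network is decidable. Finally, our method does not cover a single fixed Poisson mean without the assumption of infinite divisibility.

---

# Supplementary material

## A Proofs for Section 3: A universal INARMA model

### A.1 Marginals and autocovariances, Lemma 1

The chains, recorded with their starting times and trajectories, form a Poisson process. The set of chains counted at time $t$ has intensity $\tau\mathbb E|\mathbf A|=\lambda$, so $X_t\sim\mathrm{Pois}(\lambda)$. The covariance of $X_t$ and $X_{t+d}$ is the intensity of the chains counted at both times, which is $\tau\mathbb E c_{\mathbf A}(d)$. Multiplying all import rates by a constant changes $\lambda$ and preserves the ACF.

Now give each chain an i.i.d. mark $Z$ from the desired cluster distribution, and sum the marks of the counted chains. The resulting series is infinitely divisible. For suitable $\lambda$ it has the desired CP marginal. All autocovariances, including the variance, are multiplied by $\mathbb EZ^2$. ∎

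### A.2 A representation of the class $\mathcal C$

The following argument adapts the ratio process used in extreme value theory [3, 12].

**Lemma S1.** *If $\rho\in\mathcal C$, then $\rho=\mathbb E\,c_Y$ for a random nonnegative $Y\in\ell^1(\mathbb Z)$. If the series in the definition of $\mathcal C$ have Poisson marginals, one can take $Y=|B|^{-1/2}\mathbf 1_B$ for a random finite set $B\ni0$.*

*Proof.* The series $X^{(k)}$ from the definition satisfy
$$
r_k(d):=\mathbb E\big[X^{(k)}_0X^{(k)}_d\big]\big/\mathbb E\big[(X^{(k)}_0)^2\big]\longrightarrow\rho(d).
$$
Tilt the law of $X^{(k)}$ by a density proportional to $(X_0^{(k)})^2$. Under the tilted law, put $\Theta^{(k)}_t=X^{(k)}_t/X^{(k)}_0$. Then $\mathbb E\Theta^{(k)}_t=r_k(t)\le1$. So along a subsequence, $\Theta^{(k)}$ converges in distribution in $[0,\infty)^{\mathbb Z}$ to some $\Theta$ with $\Theta_0=1$. Fatou's lemma gives $\mathbb E\sum_t\Theta_t\le\sum_t\rho(t)<\infty$.

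Fix $d$ and $L\ge|d|$. With $0/0=0$, define
$$
S_t(y)=\sum_{|s-t|\le L}y_s^2,\qquad F_L(y)=\sum_{|t|\le L}\frac{y_ty_{t+d}}{S_t(y)} .
$$
For any nonnegative stationary $X$, shifting the $t$-th term by $-t$ gives
$$
\mathbb E[X_0^2F_L(X)]=\sum_{|t|\le L}\mathbb E\Big[X_{-t}^2\,\frac{X_0X_d}{S_0(X)}\Big]=\mathbb E[X_0X_d].
$$
Since $F_L$ is scale invariant, $\mathbb EF_L(\Theta^{(k)})=r_k(d)$. On $\{y_0=1\}$ every denominator is at least one, so $F_L$ is continuous there. It is also bounded by $2L+1$. Hence $\mathbb EF_L(\Theta)=\rho(d)$.

For $|t|\le L$ we have $S_t(\Theta)\ge\max(1,\Theta_{t+d}^2)\ge\Theta_{t+d}$. The $t$-th term of $F_L(\Theta)$ is therefore at most $\Theta_t$. Dominated convergence as $L\to\infty$ gives $\rho(d)=\mathbb E[c_\Theta(d)/c_\Theta(0)]$. Take $Y=\Theta/\sqrt{c_\Theta(0)}$.

With Poisson marginals, the means $\lambda_k$ tend to zero. Under the tilted law, the events $\{X_0\ge2\}$ and $\{X_0=1,X_t\ge2\}$ have probability $O(\lambda_k)$. So $\Theta$ is $\{0,1\}$-valued. Being summable, it is the indicator of a finite set. ∎

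### A.3 Universality, Theorem 1

The implication 1 ⇒ 2 is trivial. For 2 ⇒ 3, apply Lemma S1 and set $w_A=\Pr(B-\min B=A)/|A|$.

Assume 3. Then $\sum_Aw_A|A|=\rho(0)=1$. Introduce pools $(A,l)$ for $0\le l\le\max A$. Chains enter $(A,0)$ at rate $w_A$, advance one pool per step, and die after $(A,\max A)$. Pool $(A,l)$ is counted if $l\in A$. By Lemma 1 this network has ACF $\rho$, which proves 4. Keeping an increasing finite family of shapes proves 5.

The implication 4 ⇒ 1 follows by scaling the import rates.

For 5 ⇒ 1, scale all approximating networks to the same mean $\lambda$. Their laws are tight, and any subsequential limit is stationary with $\mathrm{Pois}(\lambda)$ marginals. Fourth moments are bounded, so the covariances converge. ∎

### A.4 Finite networks, Theorem 2

Suppose every $\rho_\pi$ comes from a finite network. Then $\rho\in\mathcal P$ by Theorem 1. In any one of these networks,
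$$
\lambda\pi\rho(d)=\sum_{i,j\in\mathcal O}\mathbb E(E_{0,i})\,(P^d)_{ij}\qquad(d\ge1),
$$
so $\rho$ is positively realizable.

Conversely, let $\rho=\sum_Aw_Ac_A$ be positively realizable, and fix $\pi\in(0,1)$. By summability, there is a finite family $\mathcal F$ of shapes such that the remainder $R=\sum_{A\notin\mathcal F}w_Ac_A$ satisfies $2\sum_{d\ge1}R(d)\le1-\pi$. Assign the following weights:

- $\pi w_A$ to each $A\in\mathcal F$;
- an additional $\pi R(d)$ to each pair $\{0,d\}$ with $d\ge1$;
- an additional $1-\pi\sum_{A\in\mathcal F}w_A|A|-2\pi\sum_{d\ge1}R(d)\ge0$ to $\{0\}$.

These weights represent $\rho_\pi$. Choose $D\ge1$ with $R(d)=\rho(d)$ for $d>D$. Apart from the pairs $\{0,d\}$ with $d>D$, only finitely many shapes are used, and we realize them as in A.3.

The pair $\{0,D+1+l\}$ has weight $\tilde u^\top K^lv$, where $\tilde u^\top=\pi u^\top K^D$. Put $g=\sum_{l\ge0}K^lv$. Discard the indices with $g_i=0$ and those not reachable from the support of $\tilde u$. This leaves the weights unchanged, and summability gives $0<g_i<\infty$ for the remaining indices.

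For each remaining $i$, import chains at rate $\tilde u_ig_i$. They are counted at age $0$ and then wait uncounted until they enter an uncounted pool $i$ at age $D$. From pool $i$ they move to pool $j$ with probability $K_{ij}g_j/g_i$. With the remaining probability $v_i/g_i$ they move to a final counted pool and then die. The factors $g$ telescope, so chains with exactly $l$ internal moves have total rate $\tilde u^\top K^lv$, as required. ∎

### A.5 Low orders, Proposition 1

If $\rho=\sum_Aw_Ac_A$, then $\rho\ge0$ and $1-\rho(d)=\frac12\sum_Aw_A|A\,\triangle\,(A+d)|$. The triangle inequality for symmetric differences gives
$$
2\rho(1)-\rho(2)\le1. \tag{S1}
$$

(a) Nonnegativity and (S1) give the stated conditions. In (3), an import at time $0$ belongs to $E_0,\dots,E_{L-1}$, where $\Pr(L\ge l)=\xi^{l-1}$. It contributes to $E_{t-1}+\varepsilon_t$ exactly at the times $0,\dots,L$, and is counted at each of them independently with probability $\pi$. By Lemma 1 the marginals are Poisson with mean $\pi\tau(2-\xi)/(1-\xi)$. The autocovariance at lag $d\ge1$ is $\pi^2\tau\xi^{d-1}/(1-\xi)$. The ratio is $\rho(1)\xi^{d-1}$.

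(b) We have $\rho(1)=\phi_1/(1-\phi_2)$ and $\rho(2)=\phi_1\rho(1)+\phi_2$. Nonnegativity forces $\phi_1\ge0$. It also forces real characteristic roots, since otherwise $\rho$ oscillates in sign. Inequality (S1) becomes $\phi_2^2\le(1-\phi_1)^2$. Causality gives $\phi_1+\phi_2<1$, so this is equivalent to $\phi_1+|\phi_2|\le1$.

Now assume the three conditions. If $\phi_2\ge0$, the discrete autoregression of [11] has ACF $\rho$ with any marginal. It copies $X_{t-i}$ with probability $\phi_i$ and otherwise draws a fresh value.

If $\phi_2<0$, the characteristic roots satisfy $1>a\ge b>0$. The moving average weights are then positive, so $\rho>0$. For $l\ge1$ put
$$
w_l=\rho(l-1)-2\rho(l)+\rho(l+1).
$$
The sequence $w_l/a^l$ is monotone, being affine in $(b/a)^l$ or in $l$. It is nonnegative at $l=1$ by (S1). It is positive for large $l$, because the dominant term of $\rho$ is positive. So all $w_l\ge0$. Summation by parts gives $\rho(d)=\sum_lw_l(l-d)_+$ for $d\ge0$. This is statement 3 of Theorem 1, with the intervals $\{0,\dots,l-1\}$ as shapes, as in trawl processes [2]. ∎

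## B Proofs for Section 4: Undecidability for general orders

We pass from a machine to a flow problem (B.1), then to a matrix-valued covariance (B.2), and finally to a scalar ACF (B.3).

### B.1 An undecidable flow problem

Fix a recursively enumerable, undecidable set $U\subset\mathbb N_0$. Register machines compute all partial recursive functions [19]. So there is a machine with states $1,\dots,H$, where $H>1$, and with $R$ registers, which behaves as follows. Started in state $1$ with registers $(x,0,\dots,0)$, it reaches $H$ if and only if $x\in U$, and its registers are then $(x,0,\dots,0)$ again. Each state other than $H$ carries an increment or a conditional decrement. In state $H$ the machine idles.

Choose primes $2=\ell_1<\dots<\ell_R<\ell_0$, and let $N$ be their product. A *node* is a pair $(i,n)$ of a state and an integer $n\ge1$. The exponent of $\ell_l$ in $n$ stores register $l$. The exponent of $\ell_0$ is the number of steps still allowed.

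A *rule* $r$ consists of a state $i_r$, integers $a_r>b_r\ge0$, a set of admissible indices $m\ge1$ and, if $b_r>0$, a state $j_r$. Each admissible $m$ defines an arc from $(i_r,a_rm)$ to $(j_r,b_rm)$. If $b_r=0$, the arc is an *exit* and has no endpoint. We use the following finite list of rules.

| Instruction in state $i_r$ | $(a_r,b_r)$ | $j_r$ | Admissible $m$ |
|---|---|---|---|
| Increment register $l$, go to $j$ | $(\ell_0,\ell_l)$ | $j$ | all |
| If register $l$ is positive, decrement it and go to $j$ | $(\ell_0\ell_l,1)$ | $j$ | all |
| … and otherwise go to $j'$ | $(\ell_0,1)$ | $j'$ | $\ell_l\nmid m$ |
| Idle in state $H$ | $(\ell_0,1)$ | $H$ | all |
| Exit (one rule for each state) | $(1,0)$ | none | $\ell_0\nmid m$ |

Every node has exactly one outgoing arc. The integer $n$ decreases along arcs, so every path ends in an exit.

Define capacities $C_r(m)=2^{-a_rm}$ for admissible $m$, and $C_r(m)=0$ otherwise. There is one exception: **the exit from $(H,2^x)$ has capacity zero**. This is the only dependence on $x$.

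Node $(1,n)$ has supply $s(n)=2^{-n-1}$ if none of $\ell_2,\dots,\ell_R$ divides $n$, and $s(n)=0$ otherwise. A *flow* is a family of real numbers $u_r(m)$ with $|u_r(m)|\le C_r(m)$ such that, at every node $(i,n)$,
$$
\sum_{r,m:\ (i_r,a_rm)=(i,n)}u_r(m)\;-\sum_{r,m:\ b_r>0,\ (j_r,b_rm)=(i,n)}u_r(m)\;=\;s(n)\,\mathbf 1(i=1). \tag{S2}
$$

**Lemma S2.** *A flow exists if and only if $x\notin U$.*

*Proof.* A node with positive supply has the form $(1,2^{x'}\ell_0^{\,t}n')$, with $n'$ coprime to $N$. Its path simulates $t$ steps of the machine on input $x'$ and then exits. It exits from $(H,2^x)$ exactly when $n'=1$, $x'=x$, and the machine reaches $H$ within $t$ steps. Let $V$ be the set of all nodes whose path exits from $(H,2^x)$. Then $V$ has positive total supply if and only if $x\in U$.

Suppose $x\notin U$, and send each supply along its path. This satisfies (S2) and puts nothing on the closed exit. The arc leaving $(i,n)$ carries at most $\sum_{n''\ge n}2^{-n''-1}=2^{-n}$, so all other capacities are respected too.

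Conversely, suppose a flow exists, and sum (S2) over $V$. The capacities are summable, so the sum converges absolutely. No arc enters $V$, and only the closed exit leaves it. Hence the total supply in $V$ is zero, and $x\notin U$. ∎

### B.2 From flows to matrix-valued covariances

Given a finite set of types, a *pattern* is a family $y=(y_e)$ of sequences in $\ell^1(\mathbb Z)$, one for each type. Put
$$
c[y]_{ef}(d)=\sum_ty_e(t)\,y_f(t+d).
$$
A *representation* of an array $\Gamma=(\Gamma_{ef}(d))$ is a finite measure $\Lambda$ on nonnegative patterns with $\Gamma=\int c[y]\,\Lambda(dy)$. It is *binary* if it is carried by $\{0,1\}$-valued patterns.

We use three *marker types* $[r,0],[r,1],[r,2]$ for each rule $r$, and two *sign types* $(i,+),(i,-)$ for each $i\in\{0,1,\dots,H\}$. For $m\ge1$ and $\sigma,\sigma'\in\{\pm1\}$, the *standard pattern* $y^{r,m,\sigma,\sigma'}$ equals one at the following places and zero elsewhere:

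| Time | Marker type | Sign type |
|---|---|---|
| $0$ | $[r,0]$ | $(0,\sigma)$ |
| $a_rm$ | $[r,1]$ | $(i_r,\sigma')$ |
| $b_rm$ | $[r,2]$ | $(j_r,-\sigma')$, omitted if $b_r=0$ |

Define $\Gamma=\Gamma^0+\Delta$, where
$$
\Gamma^0=\sum_{r,m}\frac{C_r(m)}4\sum_{\sigma,\sigma'}c[y^{r,m,\sigma,\sigma'}],
$$
$$
\Delta_{(0,\sigma),(1,\sigma')}(n)=\Delta_{(1,\sigma'),(0,\sigma)}(-n)=\frac{\sigma\sigma'}{4}\,s(n)\qquad(n\ge1),
$$
and all other entries of $\Delta$ vanish. The entries of $\Gamma$ decay exponentially in the lag.

**Lemma S3.** *If a flow exists, then $\Gamma$ has a binary representation. If $\Gamma$ has any representation, then a flow exists.*

*Proof.* Given a flow, assign to $y^{r,m,\sigma,\sigma'}$ the weight
$$
\tfrac14\{C_r(m)+\sigma\sigma'u_r(m)\}\ge0 .
$$
An entry of $c[y^{r,m,\sigma,\sigma'}]$ depends on at most one of the two signs, unless it pairs a type $(0,\cdot)$ with a type $(i,\cdot)$, $i\ge1$. In entries depending on at most one sign, the terms containing $u$ cancel. In the entry for $(0,\sigma),(i,\sigma')$ at lag $n\ge1$, they add up to $\sigma\sigma'/4$ times the left side of (S2). The mixture therefore equals $\Gamma^0+\Delta$.

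Now let $\Lambda$ be any representation. We show that almost every nonzero pattern is a positive multiple of a shifted standard pattern. Two principles are used.

- **(Z)** If $\Gamma_{ef}(d)=0$, then almost surely $y_e(t)y_f(t+d)=0$ for all $t$.
- **(Q)** Let $Q(y)$ be a linear combination of entries of $c[y]$, with coefficients of size $O(1+d^2)$, that avoids the entries where $\Delta\ne0$. Suppose $Q$ vanishes on all standard patterns and is almost surely nonnegative. Then $Q=0$ almost surely.

Principle (Z) follows from nonnegativity. For (Q), exponential decay permits termwise integration. Thus $\int Q\,d\Lambda$ equals the same combination of the entries of $\Gamma^0$, which is zero.

*Step 1: markers.* By (Z), markers of different rules never occur in the same pattern, and each marker type is positive at no more than one time. Apply (Q) to
$$
\Big(\sum_ty_{[r,0]}(t)-\sum_ty_{[r,l]}(t)\Big)^2,\qquad l=1,2 .
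$$
It follows that a pattern either has no markers, or has exactly the three markers of one rule $r$, with a common height $h>0$.

*Step 2: positions.* In the second case, let $T_1$ and $T_2$ be the times of $[r,1]$ and $[r,2]$ relative to $[r,0]$. Write $a=a_r$ and $b=b_r$, and consider
$$
Q(y)=\sum_dd^2\Big\{(b^2-ab)\,c[y]_{[r,0],[r,1]}(d)+(a^2-ab)\,c[y]_{[r,0],[r,2]}(d)+ab\;c[y]_{[r,1],[r,2]}(d)\Big\}.
$$
By Step 1, this equals $h^2(bT_1-aT_2)^2$ on patterns with the markers of $r$, and zero on the others. So (Q) gives $bT_1=aT_2$. By (Z), $T_1=am$ for some $m$ with $C_r(m)>0$. Hence $T_2=bm$.

*Step 3: location of the signs.* Every standard pattern satisfies
$$
y_{(0,+)}+y_{(0,-)}=\sum_ry_{[r,0]},
$$
$$
y_{(i,+)}+y_{(i,-)}=\sum_{r:\,i_r=i}y_{[r,1]}+\sum_{r:\,b_r>0,\ j_r=i}y_{[r,2]}\qquad(i\ge1).
$$
Apply (Q) to the squared $\ell^2$-distance between the two sides of each identity. All these identities then hold almost surely. In particular, a pattern without markers is zero.

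*Step 4: values of the signs.* We have $\Gamma_{(i,+),(i,-)}(0)=0$ for every $i\ge0$. So at each location from Step 3, the whole height $h$ sits on one sign. We also have $\Gamma_{(i,\sigma),(j,\sigma)}(d)=0$ for $i,j\ge1$ and $d\ne0$. So when $b>0$, the signs at times $am$ and $bm$ are opposite.

Almost every nonzero pattern is therefore a shift of some $h\,y^{r,m,\sigma,\sigma'}$. Let $W(r,m,\sigma,\sigma')$ be the integral of $h^2$ over these patterns, and put
$$
u_r(m)=\sum_{\sigma,\sigma'}\sigma\sigma'\,W(r,m,\sigma,\sigma').
$$
Then
$$
|u_r(m)|\le\sum_{\sigma,\sigma'}W(r,m,\sigma,\sigma')=\Gamma_{[r,0],[r,1]}(a_rm)=C_r(m).
$$
Finally, consider $\sum_{\sigma,\sigma'}\sigma\sigma'\,\Gamma_{(0,\sigma),(i,\sigma')}(n)$ for a node $(i,n)$. Computed from $\Lambda$, it is the left side of (S2). Computed from $\Gamma^0+\Delta$, it is the right side. So $u$ is a flow. ∎

**Lemma S4.** *For every $x$, the array $\Gamma$ has nonnegative entries, and it is a nonnegative combination of arrays $c[y]$ with real-valued patterns $y$.*

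*Proof.* The arc leaving $(1,n)$ contributes $2^{-n}/4$ to each entry $\Gamma^0_{(0,\sigma),(1,\sigma')}(n)$. Since $s(n)\le2^{-n}$, all entries of $\Gamma$ are nonnegative.

Let $g_i^n$ be the pattern with value $\pm\frac12$ in type $(i,\pm)$ at time $n$, and zero elsewhere. Then
$$
\Delta=\sum_ns(n)\big\{c[g_0^0+g_1^n]-c[g_0^0]-c[g_1^1]\big\}.
$$
The exit from $(1,1)$ has capacity $\frac12$. Its standard patterns have the form $\bar y+\sigma g_0^0+\sigma'g_1^1$ for a fixed pattern $\bar y$. Its contribution to $\Gamma^0$ is therefore $\frac12\{c[\bar y]+c[g_0^0]+c[g_1^1]\}$. This absorbs the negative terms of $\Delta$, because $\sum_ns(n)\le\frac12$. ∎

### B.3 From matrix-valued to scalar covariances

Number the types $1,\dots,k$, and give type $e$ a twin $e+k$. For $1\le e\le2k$, let $\bar e\in\{1,\dots,k\}$ be the underlying type. Set $o_e=7^e$ and $M=7^{2k+1}$. For integers $n_e$,
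$$
\sum_en_eo_e\equiv0\pmod M\quad\text{and}\quad\sum_e|n_e|\le6\qquad\Longrightarrow\qquad\text{all }n_e=0. \tag{S3}
$$
Indeed, the sum is smaller than $M$ in absolute value, so it vanishes. Its first nonzero coefficient would then be divisible by $7$.

Define the symmetric scalar sequence
$$
\gamma(n)=\sum_{e,f=1}^{2k}\ \sum_{d\in\mathbb Z}\Gamma_{\bar e\bar f}(d)\,\mathbf 1(n=Md+o_f-o_e). \tag{S4}
$$
The *folding* of a pattern $y$ is the sequence $Y$ with $Y(Mt+o_e)=y_{\bar e}(t)$ and $Y=0$ elsewhere. Formula (S4), applied to $c[y]$ in place of $\Gamma$, gives $c_Y$. The folding of a binary pattern is the indicator of a finite set.

**Lemma S5.** *If $\gamma=\int c_Y\,\Lambda(dY)$ for a finite measure $\Lambda$ on nonnegative sequences in $\ell^1(\mathbb Z)$, then $\Gamma$ has a representation.*

*Proof.* The sequence $\gamma$ vanishes outside the residues $o_f-o_e$ modulo $M$. So for almost every $Y$, any two points of its support differ by such a residue. Discard $Y=0$, and shift $Y$ so that its support contains $0$. Each nonzero residue in the support is then $o_f-o_e$ for a unique pair $(e,f)$ with $e\ne f$.

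Consider two distinct pairs $(e,f)$ and $(e',f')$ that occur. The difference of their residues is again a difference of two offsets. By (S3), this requires $e=e'$ or $f=f'$. If any two pairs in a family agree in some coordinate, then all pairs agree in the same coordinate. So, with $O=\{o_1,\dots,o_{2k}\}$, the residues lie in $O-o_e$ for some $e$, or in $o_f-O$ for some $f$.

After a shift and possibly a reflection, $Y$ is therefore supported on $M\mathbb Z+O$. These operations preserve $c_Y$, and they can be chosen measurably from a finite list. Put $y_e(t)=Y(Mt+o_e)$ for $1\le e\le2k$. By (S3), comparing the two sides at lag $Md+o_f-o_e$ gives
$$
\int c[y]_{ef}(d)\,d\Lambda=\Gamma_{\bar e\bar f}(d)\qquad(e\ne f). \tag{S5}
$$
Consequently,
$$
\int\sum_{e=1}^k\|y_e-y_{e+k}\|_2^2\,d\Lambda=\gamma(0)-2\sum_{e=1}^k\Gamma_{ee}(0)=0 .
$$
Thus $y_e=y_{e+k}$ almost surely, and $Y$ is the folding of $(y_1,\dots,y_k)$. Applying (S5) to the pairs $(e,f+k)$ with $e,f\le k$ shows that these patterns represent $\Gamma$. ∎

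### B.4 Conclusion of the proof, Theorem 3

Put $\rho_x=\gamma/\gamma(0)$. By Lemma S4 and folding, $\gamma$ is nonnegative and is a nonnegative combination of sequences $c_Y$ with real $Y$. It is therefore nonnegative definite. Since $\gamma(0)>0$, $\rho_x$ is a nonnegative ACF.

*ARMA structure.* Let $G_r=\{a_r,b_r,a_r-b_r\}\setminus\{0\}$. Each series $\sum_{d\ge1}\Gamma_{ef}(d)z^d$ is an explicit rational linear combination of $\sum_ns(n)z^n$ and the series $\sum_mC_r(m)z^{gm}$ with $g\in G_r$.

Admissibility has period $N$. Hence $C_r(m+N)=2^{-a_rN}C_r(m)$, except where the closed exit is involved. Also $s(n+N)=2^{-N}s(n)$, which is the recursion of an exit rule. The entries of $\Gamma$ at lag zero are rational numbers, obtained by summing geometric series. Set
$$
\phi(z)=\prod_r\prod_{g\in G_r}\big(1-2^{-a_rN}z^{gNM}\big).
$$
This polynomial does not depend on $x$ and has no zeros in the closed unit disc. By (S4), $\phi(z)\sum_{n\ge0}\rho_x(n)z^n$ is a polynomial with rational coefficients, and it can be computed from $x$.

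*The case $x\notin U$.* By Lemmas S2 and S3, $\Gamma$ has a binary representation. Folding gives $\rho_x=\sum_Aw_Ac_A$ with $w_A\ge0$. So $\rho_x\in\mathcal P$ by Theorem 1.

*The case $x\in U$.* If $\rho_x$ belonged to $\mathcal C$, Lemmas S1 and S5 would give a representation of $\Gamma$. Lemma S3 would then give a flow, contradicting Lemma S2.

For $\mathcal P\subset\mathcal D\subset\mathcal C$ we conclude that $\rho_x\in\mathcal D$ if and only if $x\notin U$. An algorithm for membership in $\mathcal D$ would thus decide $U$. ∎

### B.5 Consequences, Corollary 1

Among summable ACFs, questions 1–3 define the class $\mathcal P$, by Theorem 1. Questions 4 and 5 define classes between $\mathcal P$ and $\mathcal C$, by Lemma 1 and Remark 1.

For question 6, let $\rho$ be a summable tail correlation function. As $v\to\infty$, the indicator series $\mathbf 1(X_t>v)$ have $\mu/\sigma\to0$ and ACFs tending to $\rho$. So $\rho\in\mathcal C$.

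Conversely, let $\rho\in\mathcal P$, and take a network with this ACF and mean one. Give its chains i.i.d. marks with $\Pr(Z>v)=1/v$ for $v\ge1$. Let $X_t$ be the largest mark counted at time $t$, or zero if there is none. Then $\Pr(X_0>v,X_d>v)=\rho(d)/v+O(v^{-2})$ for every $d$, including $d=0$. So $\rho$ is a tail correlation function. Theorem 3 now applies to all six questions. ∎

### B.6 Infinitely many pools can be necessary, Proposition 2

Let $x\notin U$, so that $\rho_x\in\mathcal P$. Some common power of all zeros of $\phi$ is positive real. Along the residue classes of that power, the generating functions of $\rho_x$ have only positive real poles. Soittola's theorem shows that $\rho_x$ is positively realizable.

Suppose a finite network has ACF $\rho_x$. By Lemma 1 and the proofs of Lemmas S3 and S5, every nonempty value of $\mathbf A$ with positive probability is a folded standard pattern, up to shift and reflection. Moreover, every pair $(r,m)$ with $C_r(m)>0$ occurs.

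A folded standard pattern has at most two gaps longer than $M$ between consecutive points. If it has two, both lie between $M\max(1,m-1)$ and $M(a_rm+1)$. Their ratio is therefore bounded by a constant independent of the pattern.

Take the idle rule, with $m$ so large that both gaps exceed $M$ and contain more time points than there are pools. A trajectory producing this set visits some uncounted pool twice during the first gap. Repeating that loop gives trajectories of positive probability whose first gap is arbitrarily long and whose second gap is unchanged. This contradicts the bound on the ratio. ∎
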